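# Beyond the wavelength limit: convex minimization under exactly periodic noise, and an exponential quantum query speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function on $\mathbb R^d$ from values that contain a fixed, exactly periodic noise, when evaluations far from the minimizer are allowed. Directional Gaussian smoothing converges to a neighborhood of the minimizer whose radius scales with the noise wavelength, and in the worst case no method avoids such a limit. We show that the limit is a resonance effect. For every smooth strongly convex objective and almost every wavelength, a scheme that knows the wavelength and the axes of periodicity approaches the exact minimizer at the rate $T^{-1/2}$, whatever the amplitude and shape of the noise. The exponent is optimal. For Lipschitz convex objectives and Lipschitz noise, no wavelength is exceptional. If the axes and an upper bound on the wavelength are known, polynomially many evaluations suffice. If the axes are unknown and the noise has a uniformly random phase, classical algorithms need $2^{\Omega(d)}$ evaluations on instances with polynomially bounded parameters, while a quantum algorithm with coherent access to the function runs in polynomial time.

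## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\phi(x),\tag{1.1}$$

where $\phi$ is convex and can be observed only through $F=\phi+\epsilon$. The noise $\epsilon$ is a fixed oscillating function. Repeating an evaluation gives no new information, and $F$ may have a great many local minima.

Tran, Du and Zhang [1] analyzed descent with the directional Gaussian smoothing (DGS) gradient of [2] for this problem. In their basic model, $\phi$ is smooth and strongly convex, and $\epsilon$ has period $1/\alpha$ along $d$ known orthogonal axes. They obtain convergence to a ball of radius about $\sqrt d/\alpha$, call this the *wavelength limit*, and pass it only when the noise vanishes at the minimizer. Among their open questions are the estimation of the wavelength, weaker assumptions on $\phi$, and noise that is not tied to given directions.

In the worst case the limit is real, because a small periodic ripple can be moved from $\epsilon$ into $\phi$ without changing $F$. However, this requires $\phi$ to oscillate in step with the noise throughout space. If it does not, the noise near the minimizer can be measured elsewhere and subtracted. We turn this observation into three results. All assume exact periodicity and allow distant evaluations.

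First, take the setting of [1], with the wavelength and axes known. For each $\phi$ and all but a prescribed small fraction of the wavelengths, $T$ steps of a directional scheme give mean squared error $O(d/(\alpha^2T))$ at fixed condition number, plus an $O(T^{-2})$ term from the initial point (Theorem 4.1). The noise may be chosen after the wavelength and need not be bounded or continuous. The dependence on $T$ cannot be improved (Proposition 4.2).

Second, let $\phi$ be convex and Lipschitz, and let the noise be Lipschitz. Then resonance is impossible. Given the axes and an upper bound on the wavelengths, any accuracy is reached at polynomial cost (Theorem 4.3).

Third, for the same objectives, the axes cannot be dispensed with classically. If the noise has a random phase and is periodic along an unknown orthonormal frame, classical algorithms need exponentially many evaluations in $d$. A quantum algorithm solves the problem for an arbitrary unknown period lattice, in time polynomial in $d$ and the logarithms of the other parameters (Theorem 4.4).

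**Literature review.** Gaussian smoothing for derivative-free optimization is analyzed in [3], and later work on nonlocal smoothing includes [4, 5]. For deterministic noise that is only bounded or Lipschitz, the attainable accuracy is limited by the size of the noise; see [6, 7] and the recent bounds in [8]. Our results use periodicity instead, and their error tends to zero at a fixed noise level. Excluding a small set of wavelengths is in the spirit of smoothed analysis [9]. Averaging over many periods is a classical device in signal processing.

Quantum speedups for convex optimization [10, 11, 12, 13] concern problems that are already classically solvable at polynomial cost. A subexponential oracle separation for specially constructed nonconvex objectives is proved in [14]. We know of no earlier separation between polynomial and exponential cost for convex objectives under periodic noise.

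Our quantum algorithm builds on period finding [15, 16], phase encoding of function values [17], and the continuous hidden subgroup algorithms [18, 19]. The latter assume that the function separates points that differ modulo the lattice. An arbitrary noise does not, so we find almost periods instead; for noninjective functions on $\mathbb Z$, compare [20]. We also borrow the local flatness of convex functions from [21, 10], the recovery of a lattice from approximate generators from [22], random rounding from [23], and the collision argument for lower bounds from [24].

**Paper organization.** Section 2 presents the assumptions and the descent scheme. Section 3 defines the noise models and proves the estimates needed for each. Section 4 contains the main results, and Section 5 concludes.

## 2. The noise-cancelling algorithm

Throughout, $x^*$ is a minimizer of $\phi$, and a bound $\|x^*\|\le R$ is known. The letters $C,c$ denote positive absolute constants unless stated otherwise, and TV is total variation distance. We consider two classes of objectives.

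**Assumption 2.1** (Smooth strongly convex objective). *The function $\phi$ is $\tau$-strongly convex with $\tau>0$, and $\nabla\phi$ is $L$-Lipschitz. We write $\kappa=L/\tau$.*

**Assumption 2.2** (Lipschitz convex objective). *The function $\phi$ is convex and $1$-Lipschitz on $\mathbb R^d$, and $R\ge1$.*

### 2.1. The noise-cancelling gradient

Let $\xi_1,\dots,\xi_d$ be orthonormal. Suppose that $\epsilon$ has period $p=1/\alpha$ along each $\xi_i$, where $\alpha\in[\alpha_0,2\alpha_0]$. Fix a positive integer $m$ and put $h=1/(m\alpha_0)$.

Independently for each $i$, draw $n_i$ uniformly from $\{1,\dots,\lfloor m^3\alpha/\alpha_0\rfloor\}$ and draw $\zeta_i\sim\mathcal N(0,1)$. With $y_i=x+n_ip\,\xi_i$, define

$$g_i(x)=\frac{F(x+h\xi_i)-F(x)}{h}-\frac{F(y_i+h\xi_i)-F(y_i)}{h}+\frac{F(y_i+p\xi_i)-F(y_i-p\xi_i)}{2p}+\frac{L}{\alpha_0}\zeta_i.\tag{2.1}$$

The second quotient cancels the noise in the first, but also subtracts the slope of $\phi$ at $y_i$. The third quotient contains no noise and restores that slope approximately. The Gaussian term keeps the iterates from depending sensitively on $\alpha$.

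### 2.2. The gradient descent scheme

Let $\Pi$ be the projection onto the ball of radius $R$. Starting from $x_0=0$, with fresh randomness at each step, set

$$x_{t+1}=\Pi\Big(x_t-\lambda_t\sum_{i=1}^d g_i(x_t)\xi_i\Big),\qquad\lambda_t=\frac{2}{\tau(t+2\kappa)}.\tag{2.2}$$

A step uses $5d+1$ evaluations, at points of norm at most $R+(m^3+1)/\alpha_0$.

### 2.3. Minimization from approximate values

Under Assumption 2.2 we will recover values of $\phi-\phi(0)$ and pass them to a standard solver. We use the following form of the result of Lee, Sidford and Vempala [21], applied to a ball and repeated to reduce the failure probability.

**Proposition 2.3** ([21]). *There are an absolute constant $c_0$ and a randomized algorithm with the following property. Let $\phi$ satisfy Assumption 2.2 and let $0<\delta\le1/2$. The algorithm requests values of $\phi$ at points of norm at most $2R$, and tolerates arbitrary errors up to $\delta_0=(\delta/(dR))^{c_0}$. It runs in time polynomial in $d$ and $\log(R/\delta)$. With probability at least $0.99$ it returns $\hat x$ with $\phi(\hat x)\le\phi(x^*)+\delta$.*

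## 3. The noise models and bounds on distant evaluations

We consider three models. The bounds $M,\ell\ge1$ are known to the algorithm.

- **(P1) Known axes and wavelength.** We have $\epsilon(x+\xi_i/\alpha)=\epsilon(x)$ for all $x$ and $i$. Nothing else is assumed.
- **(P2) Known axes, unknown wavelengths.** Every cross section $s\mapsto\epsilon(x+s\xi_i)$ is $M$-Lipschitz and has a period in $(0,\ell]$, which may vary from line to line.
- **(P3) Unknown lattice, random phase.** The function $\epsilon$ is $M$-Lipschitz and periodic under an unknown full-rank lattice $\Gamma$ with a basis of vectors of length at most $\ell$. We observe $F=\phi+\epsilon(\cdot+U)$. The phase $U$ is uniform on $\mathbb R^d/\Gamma$ and is drawn once, after $\phi$ and $\epsilon$ are fixed.

### 3.1. Sampling at a generic spacing

A Lipschitz function can resonate with only a few spacings.

**Proposition 3.1.** *Let $W$ be a positive integer. Let $H:[0,W]\to\mathbb R$ be $K$-Lipschitz with $|H|\le K$, and put $N_\alpha=\lfloor\alpha W\rfloor$. Then*

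$$\int_1^2\Big|\frac1{N_\alpha}\sum_{n=1}^{N_\alpha}H(n/\alpha)-\frac1W\int_0^WH\Big|^2d\alpha\le\frac{9K^2}{W}.$$

*Proof.* Let $b(u)=u-\lfloor u\rfloor-\frac12$. Integration by parts gives

$$\sum_{n=1}^{N_\alpha}H(n/\alpha)-\alpha\int_0^WH=I(\alpha)-\big[H(s)b(\alpha s)\big]_0^W,\qquad I(\alpha)=\int_0^WH'(s)b(\alpha s)\,ds.$$

The boundary term is at most $K$ in modulus. Replacing the coefficient $\alpha$ on the left by $N_\alpha/W$ costs at most another $K$. Since $N_\alpha\ge W$, the difference in the statement is at most $(2K+|I(\alpha)|)/W$.

Now use $b(u)=-\sum_{k\ge1}\sin(2\pi ku)/(\pi k)$ and apply Plancherel's theorem to each term:

$$\|I\|_{L^2(1,2)}\le\sum_{k\ge1}\frac{\|H'\|_{L^2(0,W)}}{\pi k^{3/2}}\le K\sqrt W.$$

The claim follows from the triangle inequality. ∎

### 3.2. Reading the noise far from the minimizer

A Lipschitz convex function is nearly affine around most points of a large cube. There, the noise can be observed directly.

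**Proposition 3.2.** *Let $\phi$ be convex and $1$-Lipschitz, let $\sup\epsilon-\inf\epsilon\le A$, and let $F=\phi+\epsilon$. Given $w\ge1$ and $\eta,\gamma\in(0,1)$, put $w_1=2dw(A+1)/\eta$ and take any $Z\ge2dw_1^2/(\eta\gamma)$. For $z$ uniform on $[-Z,Z]^d$, define*

$$\tilde\epsilon_z(y)=F(z+y)-F(z)-\sum_{i=1}^d\frac{F(z+w_1e_i)-F(z)}{w_1}\,y_i.$$

*With probability at least $1-\gamma$,*

$$|\tilde\epsilon_z(y)-\epsilon(z+y)+\epsilon(z)|\le\eta\qquad\text{for all }\|y\|\le w.$$

*Proof.* Put $\Delta_i(z)=\phi(z+w_1e_i)-\phi(z)$ and $\Sigma(z)=\sum_i[\Delta_i(z)-\Delta_i(z-w_1e_i)]$. Each summand is nonnegative by convexity. When it is integrated over $z_i$, only two intervals of length $w_1$ remain. Since $|\Delta_i|\le w_1$, we get $\mathbb E\Sigma\le dw_1^2/Z$. Hence $\Sigma\le\eta/2$ with probability at least $1-\gamma$.

On this event, take $a\in\partial\phi(z)$ and let $D(y)=\phi(z+y)-\phi(z)-\langle a,y\rangle$. The function $D$ is convex and nonnegative, and $D(\pm w_1e_i)\le\Sigma$. Therefore $0\le D(y)\le\eta/2$ whenever $\|y\|_1\le w_1$.

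It follows that the $i$-th difference quotient in $\tilde\epsilon_z$ is within $(A+1)/w_1$ of $a_i$. For $\|y\|\le w$, the total error is at most $\eta/2+\|y\|_1(A+1)/w_1\le\eta$. ∎

### 3.3. Almost periods from sampled frequencies

Consider model (P3), and let $\Gamma^*=\{\omega:\langle\omega,v\rangle\in\mathbb Z\text{ for all }v\in\Gamma\}$. Its nonzero vectors have length at least $1/\ell$, because each has a nonzero integer inner product with a basis vector of $\Gamma$. By Minkowski's theorem,

$$\text{every sublattice of $\Gamma^*$ of rank $r$ has covolume at least }(\ell\sqrt d)^{-r}.\tag{3.1}$$

Fix $\sigma\in(0,1)$. Let $\Psi_t=e^{2\pi it\epsilon}$, with $t$ uniform on $[0,1/\sigma]$. Its Fourier coefficients on $\mathbb R^d/\Gamma$ define $\nu(\omega)=\mathbb E_t|\widehat{\Psi_t}(\omega)|^2$. Parseval's identity, applied to $\Psi_t$ and to $\nabla\Psi_t$, shows that $\nu$ is a probability distribution on $\Gamma^*$ with

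$$\sum_\omega\|\omega\|^2\nu(\omega)\le M^2/\sigma^2.\tag{3.2}$$

**Proposition 3.3.** *Let $\gamma\in(0,1)$, $B_0=M/(\sigma\sqrt\gamma)$ and $n\ge\gamma^{-1}d\,(1+\log_2(B_0\ell\sqrt d))$. Let $\omega_1,\dots,\omega_n$ be independent samples from $\nu$. Let $v$ be a random vector with $\langle\omega_j,v\rangle\in\mathbb Z$ for all $j$. If $V$ is uniform on $\mathbb R^d/\Gamma$ and independent of $(\omega_1,\dots,\omega_n,v)$, then*

$$\mathbb P\big(|\epsilon(V+v)-\epsilon(V)|>\sigma\big)\le8\gamma.$$

*Proof.* Let $\Lambda_j$ be generated by those of $\omega_1,\dots,\omega_j$ that have norm at most $B_0$. When $\Lambda_j\ne\Lambda_{j-1}$, there are two possibilities. Either the rank rises and the covolume is multiplied by at most $B_0$, or the rank is unchanged and the covolume is at least halved. By (3.1), there are at most $d+d\log_2(B_0\ell\sqrt d)\le\gamma n$ such steps.

Given the past, step $j$ changes the lattice with probability $\nu\{\|\omega\|\le B_0,\ \omega\notin\Lambda_{j-1}\}$, which is nonincreasing in $j$. Summing over $j$, and using (3.2) for $\|\omega\|>B_0$, gives $\mathbb E\,\nu(\Gamma^*\setminus\Lambda_n)\le2\gamma$.

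Now condition on the samples and on $v$, and put $\Delta=\epsilon(V+v)-\epsilon(V)$. Parseval's identity gives

$$\mathbb E_{V,t}\cos(2\pi t\Delta)=\sum_\omega\nu(\omega)\cos(2\pi\langle\omega,v\rangle)\ge1-2\nu(\Gamma^*\setminus\Lambda_n).$$

If $|\Delta|>\sigma$, then $\mathbb E_t\cos(2\pi t\Delta)\le1/2$. Thus $\mathbb P_V(|\Delta|>\sigma)\le4\nu(\Gamma^*\setminus\Lambda_n)$. Taking expectations finishes the proof. ∎

Such a vector $v$ can be computed from approximate samples, by the method of [22].

**Proposition 3.4.** *Let $\omega_1,\dots,\omega_n\in\Gamma^*$ have norm at most $B$, where $B\ge1$. There are a number $X$, with $\log X$ a fixed polynomial in $n,d,\log(B\ell)$, and a polynomial-time algorithm with the following property. It receives $z\in\mathbb Q^d$, $\eta\in(0,1)$, and approximations of the $\omega_j$ with error at most $\eta/(X(1+\|z\|))$. It returns a point $\tilde v$ within $\eta$ of a vector $v$ that satisfies*

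$$\|v-z\|\le X,\qquad\langle\omega_j,v\rangle\in\mathbb Z\quad(1\le j\le n).$$

*Proof.* Let $r$ be the rank of the $\omega_j$. Call $k\in\mathbb Z^n$ a relation if $\sum_jk_j\omega_j=0$, and put $Y=\lceil2(d+1)B\ell\rceil^d$.

Fix $r$ independent vectors among the $\omega_j$, and add any other one. Their combinations with coefficients in $\{0,\dots,Y\}$ take at most $(1+2(r+1)YB\ell)^r<(Y+1)^{r+1}$ values, by a volume comparison. So two combinations coincide. This yields $n-r$ independent relations with $\|k\|_1\le(d+1)Y$.

Put $Y_1=2^{n+1}(d+1)Y$ and $S=\lceil3\ell nY_1\rceil$. Truncate the given approximations to rational vectors $\omega_j'$ with $\|\omega_j'-\omega_j\|\le1/S$ and with $O(\log(SBd))$ bits per entry. Apply LLL reduction [25] to the lattice

$$\Big\{\Big(k,\ S\sum_jk_j\omega_j'\Big):k\in\mathbb Z^n\Big\}.$$

A relation gives a vector of norm at most $2\|k\|_1$. The first $n-r$ reduced vectors therefore have norm at most $2^{(n-1)/2}\cdot2(d+1)Y\le Y_1$. Conversely, a vector of norm at most $Y_1$ satisfies $\|\sum_jk_j\omega_j\|\le(1+\sqrt n)Y_1/S<1/\ell$, so it is a relation.

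Hence exactly $r$ reduced vectors are longer than $Y_1$. Their coefficient vectors combine the $\omega_j$ into a basis of the group that the $\omega_j$ generate. Let $\mathsf B$ have this basis as its rows, and let $\mathsf B^+=\mathsf B^\top(\mathsf B\mathsf B^\top)^{-1}$. The coefficients have polynomially many bits, independently of $z$ and $\eta$. With (3.1), this gives $\|\mathsf B\|,\|\mathsf B^+\|\le2^{\mathrm{poly}}$.

Form $\tilde{\mathsf B}$ from the untruncated approximations, and let $k$ be the integer vector nearest to $\tilde{\mathsf B}z$. Set

$$v=z+\mathsf B^+(k-\mathsf Bz),\qquad\tilde v=z+\tilde{\mathsf B}^+(k-\tilde{\mathsf B}z),$$

with $v=\tilde v=z$ if $r=0$. Then $\mathsf Bv=k$. For $X$ large enough, $\|k-\mathsf Bz\|\le\sqrt d$, so $\|v-z\|\le X$. Moreover $\|\tilde v-v\|\le2^{\mathrm{poly}}(1+\|z\|)\|\tilde{\mathsf B}-\mathsf B\|\le\eta$. ∎

## 4. Convergence analysis

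### 4.1. Known axes and wavelength

**Theorem 4.1** (Convergence for generic wavelengths). *There is an absolute constant $C_1\ge1$ with the following property. Let $\phi$ satisfy Assumption 2.1. Fix the axes, $\alpha_0>0$, $T\ge1$, $\gamma\in(0,1]$ and $m\ge C_1dT^3/\gamma$. There is a set $\mathcal E\subset[\alpha_0,2\alpha_0]$ of measure at most $\gamma\alpha_0$, independent of the noise, such that for every $\alpha\in[\alpha_0,2\alpha_0]\setminus\mathcal E$ and every noise satisfying (P1), scheme (2.2) gives*

$$\mathbb E\|x_T-x^*\|^2\le9\kappa^2\Big(\frac{d}{\alpha_0^2T}+\frac{R^2}{T^2}\Big).\tag{4.1}$$

*In particular, if the run of length $T$ uses $\gamma=T^{-2}$, then for almost every $\alpha\in[\alpha_0,2\alpha_0]$ the bound holds for all large $T$.*

The difficulty is that the iterates depend on $\alpha$, so they might drift to a line on which $\phi$ resonates with $\alpha$. We exclude this by comparison with a process that knows $\alpha$ only roughly.

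*Proof.* Rescale so that $\alpha_0=1$, and put $W=m^3$. For fixed $x$ and $i$, and for $q\in(0,1]$, define

$$f(s)=\langle\nabla\phi(x+s\xi_i),\xi_i\rangle,\qquad E_q(s)=f(s)-\frac12\int_{-1}^1f(s+qu)\,du.$$

Then $|E_q|\le L/2$, the function $E_q$ is $2L$-Lipschitz, and $|E_p-E_q|\le L|p-q|/2$. The noise cancels exactly in (2.1), which leaves

$$g_i=f(0)-E_p(n_ip)+\rho+L\zeta_i,\qquad|\rho|\le L/m.$$

In particular, the law of the iterates does not depend on $\epsilon$.

*Step 1: a comparison process.* Split $[1,2]$ into $m$ equal intervals. For such an interval $J$, let $1/q$ be its left endpoint, so that $|p-q|\le1/m$ for $\alpha\in J$. Let $\bar x_t$ follow (2.2) with $g_i$ replaced by

$$\bar g_i=f(0)-E_q(s_i)+L\zeta_i,\qquad s_i\text{ uniform on }[0,W].$$

Its law is the same for all $\alpha\in J$.

Because of the Gaussian term, the law of $g_i$ is within $1/m$ in TV of the law of $f(0)-E_q(n_ip)+L\zeta_i$. Let $\varphi$ be the standard normal density and $H_z(s)=\varphi(z+E_q(s)/L)$. The TV distance from the latter law to that of $\bar g_i$ is

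$$\frac12\int_{\mathbb R}\Big|\frac1{N_\alpha}\sum_{n=1}^{N_\alpha}H_z(n/\alpha)-\frac1W\int_0^WH_z\Big|\,dz.$$

Proposition 3.1 applies to $H_z$ with $K(z)=\sup_{|u|\le1/2}(\varphi+2|\varphi'|)(z+u)$, which is integrable in $z$. By the Cauchy–Schwarz inequality, the average of the integrand over $\alpha\in J$ is at most $3K(z)\sqrt{m/W}=3K(z)/m$.

Let $\Delta_\alpha(x)$ be the TV distance between the laws of the vectors $g$ and $\bar g$ at $x$. Their coordinates are independent. So for each fixed $x$, the average of $\Delta_\alpha(x)$ over $J$ is at most $Cd/m$.

Coupling the two processes until they first differ gives

$$\mathrm{TV}(x_T,\bar x_T)\le\sum_{t<T}\mathbb E\,\Delta_\alpha(\bar x_t).$$

The law of $\bar x_t$ is constant over $J$, so the right side has average at most $CdT/m$. By Markov's inequality, the set $\mathcal E$ where $\mathrm{TV}(x_T,\bar x_T)>T^{-2}$ has measure at most $CdT^3/m\le\gamma$.

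*Step 2: convergence of the comparison process.* With $D_a(s)=f(s+a)-f(s)$, we have

$$E_q(s)=\frac12\int_0^1\big[D_{qu}(s-qu)-D_{qu}(s)\big]\,du.$$

Since $|D_{qu}|\le L$, integration over $s$ gives $|\int_0^WE_q|\le L$. Thus $\bar g$ estimates $\nabla\phi$ with bias at most $\beta=L\sqrt d/W$ and total variance at most $2dL^2$.

As $\lambda_t\le1/L$, an exact gradient step contracts the distance to $x^*$ by the factor $1-\lambda_t\tau$. Put $a_t=\mathbb E\|\bar x_t-x^*\|^2-\beta^2/\tau^2$. Convexity of the square gives

$$a_{t+1}\le(1-\lambda_t\tau)a_t+2dL^2\lambda_t^2.$$

Multiply by $(t+2\kappa)(t+2\kappa-1)$ and sum over $t<T$. The terms telescope, and we obtain $a_T\le4\kappa^2R^2/T^2+8\kappa^2d/T$.

Finally, $\beta^2/\tau^2\le\kappa^2d/T$. For $\alpha\notin\mathcal E$, replacing $\bar x_T$ by $x_T$ adds at most $4R^2/T^2$. This proves (4.1). The last assertion follows from the Borel–Cantelli lemma. ∎

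An exceptional set is unavoidable when $L>\tau$. Put $\mu=(L+\tau)/2$ and consider

$$\frac\mu2\|x\|^2\pm\frac{L-\tau}{2(2\pi\alpha)^2}\sum_i\sin(2\pi\alpha x_i).$$

With suitable noises of period $1/\alpha$, these two objectives produce the same $F$. Their minimizers are at least $(1-1/\kappa)\sqrt d/(2\pi\alpha)$ apart. Theorem 4.1 says that a single objective cannot behave in this way for many wavelengths at once.

**Proposition 4.2** (Optimality in $T$). *Let $L>\tau$ and $R\ge\sqrt d/\alpha_0$. Consider any randomized algorithm that is told $\alpha$ and the axes, and evaluates $F$ and $\nabla F$ at $T\ge1$ points. There is an objective satisfying Assumption 2.1 such that, for a set of $\alpha\in[\alpha_0,2\alpha_0]$ of measure at least $\alpha_0/4$, some smooth noise satisfying (P1) forces*

$$\mathbb E\|\hat x-x^*\|^2\ge\frac{c(\kappa)\,d}{\alpha_0^2T},\qquad c(\kappa)>0.$$

*Proof.* Take $\alpha_0=1$ and $\xi_i=e_i$. Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_n\chi(s-n)=1$. Let $u_{i,n,k}$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, and put

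$$h_i(s)=\sum_{n\in\mathbb Z}\chi(s-n)\sum_{k\ge0}u_{i,n,k}\frac{(s-n)^k}{\sqrt{k!}}.$$

Then $|h_i'|,|h_i''|\le C_2$ for an absolute constant $C_2\ge1$. Let $\theta=(L-\tau)/(32C_2)$, let $0<\eta\le1$, and let $v_i$ be independent uniform signs. Set

$$\phi(x)=\frac\mu2\|x\|^2+\theta\sum_ih_i(x_i),\qquad\epsilon(x)=\theta\eta\sum_iv_i\sin(2\pi\alpha x_i).$$

This objective satisfies Assumption 2.1, has $|x_i^*|\le1/16$, and has a law that does not depend on $\alpha$.

By Taylor expansion, the noise shifts $u_{i,n,k}$ by $\eta v_ia_{n,k}$, where $|a_{n,k}|\le(4\pi)^k/\sqrt{k!}$. Call the shifted sequence with fixed $(i,n)$ a block. The square root of the density above lies in $H^1(\mathbb R)$, and $\sum_ka_{n,k}^2\le C$. So the laws of a block under $v_i=\pm1$ have Hellinger affinity at least $1-C\eta^2$.

An evaluation depends on at most two blocks for each $i$, and we reveal those blocks entirely. After $T+1$ adaptive evaluations, changing $v_i$ leaves an affinity of at least $(1-C\eta^2)^{2T+2}$. For $\eta=c/\sqrt T$, every guess of $v_i$ is therefore wrong with probability at least $0.45$.

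On the other hand, $\partial_iF$ is a $6L$-Lipschitz function of $x_i$ alone, and $v_i\partial_iF(x^*)\ge4\theta\eta$. One further evaluation at $\hat x$ thus reveals $v_i$ whenever $|\hat x_i-x_i^*|\le\theta\eta/(2L)$. For every $\alpha$, the expected fraction of coordinates that violate this inequality is at least $0.45$.

By Fubini's theorem, the same bound holds for some fixed $\phi$ on average over $\alpha$. For a set of $\alpha$ of measure at least $1/4$, some $v$ then makes the expected fraction at least $0.2$. This proves the claim. ∎

Since a step of (2.2) uses $O(d)$ values, the two bounds on the squared error differ by a factor of order $d$ when only function values are counted.

### 4.2. Known axes, unknown wavelengths

**Theorem 4.3.** *Let $\phi$ satisfy Assumption 2.2, let $\epsilon$ satisfy (P2), and let $0<\delta\le1/2$. A classical randomized algorithm returns, with probability at least $0.9$, a point with $\phi(\hat x)\le\phi(x^*)+\delta$. Its running time and the norms of its evaluation points are polynomial in $d,M,\ell,R,1/\delta$.*

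*Proof.* On a line parallel to an axis, $F$ restricts to $f+u$. Here $f$ is convex and $1$-Lipschitz, and $u$ is $M$-Lipschitz with a period at most $\ell$. Given $|s|\le2R$ and $\eta\in(0,1)$, we estimate $f(s)-f(0)$.

Apply Proposition 3.2 twice in dimension one, with $A=M\ell$ and tolerance $\eta$. The first application uses $w=\ell+2R$ and gives $z\in[-Z,Z]$ and $\tilde u_z$. The second uses $w=Z+2\ell$ and gives $z'$ and $\tilde u_{z'}$. Suppose that both succeed.

Let $G=(\eta/M)\mathbb Z\cap[0,\ell]$. Choose $v\in z+G$ to minimize

$$\max_{t\in G}|\tilde u_{z'}(t+v)-\tilde u_{z'}(t)|.$$

Some point of $z+G$ is within $\eta/M$ of a multiple of the period, so the minimum is at most $3\eta$. Hence $|u(\cdot+v)-u|\le5\eta$ on $z'+G$, and it is at most $7\eta$ on $[z',z'+\ell]$. This interval contains a full period, so the last bound holds on all of $\mathbb R$.

It follows that $\tilde u_z(v-z+s)-\tilde u_z(v-z)$ is within $16\eta$ of $u(s)-u(0)$. Subtracting it from the observed increment gives $f(s)-f(0)$ within $16\eta$, using $O(M\ell/\eta)$ evaluations.

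Join $0$ to $x$ by $d$ segments parallel to the axes. Adding the increments gives $\phi(x)-\phi(0)$ within $16d\eta$. Take $\eta=\delta_0/(16d)$ and run the solver of Proposition 2.3. If it requests $T$ values, give each application of Proposition 3.2 failure probability $1/(200dT)$. All parameters remain polynomial. ∎

### 4.3. Unknown axes

Classical algorithms may evaluate $F$ exactly, at arbitrary points. Quantum algorithms use the standard oracle $|x\rangle|y\rangle\mapsto|x\rangle|y\oplus\tilde F(x)\rangle$, where $x$ has polynomially many bits and $\tilde F(x)$ approximates $F(x)$ to polynomially many bits. Success means $\phi(\hat x)\le\phi(x^*)+\delta$. Its probability is taken over the phase $U$ and the algorithm's own randomness.

**Theorem 4.4** (Exponential separation).

*(a) There is a quantum algorithm that succeeds with probability at least $0.9$ for every $\phi$ satisfying Assumption 2.2, every noise satisfying (P3), and every $0<\delta\le1/2$. Its numbers of queries and gates are polynomial in $d$ and $\log(M\ell R/\delta)$.*

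*(b) Let $d\ge2$, $\ell\ge32$, $R=1$, $M=C\ell d^3$ and $\delta=c/d$, for suitable absolute constants. Any classical randomized algorithm that succeeds with probability at least $2/3$ on all such instances needs at least*

$$\tfrac13(\ell/16)^{(d-1)/2}$$

*evaluations. This holds even if $\Gamma$ is known to be a rotation of $\ell\mathbb Z^d$.*

For $\ell=64$, all parameters in (b) are polynomial in $d$, and the bound is $2^{d-1}/3$.

*Proof of (a).* Let $T$ and $\delta_0$ be the number of values and the tolerance in Proposition 2.3. Set

$$\sigma=\frac{\delta_0}{1200T},\qquad\gamma=\frac1{800(T+1)}.$$

Take the least $n$ allowed by Proposition 3.3, put $B=10\sqrt n\,M/\sigma$, and take $X$ from Proposition 3.4. The observed noise $\epsilon_U=\epsilon(\cdot+U)$ has oscillation at most $A=dM\ell$.

Real numbers below are truncated to polynomially many bits. Since $F$ is $(M+1)$-Lipschitz, the resulting errors in its values are absorbed by applying Proposition 3.2 with half the stated tolerance.

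*Step 1: a place to read the noise.* Apply Proposition 3.2 with $w=X+2R+1$, tolerance $\sigma$ and failure probability $0.01$. This gives $z_0\in[-Z_0,Z_0]^d$. Put $\eta_*=\sigma/(MX(1+\sqrt dZ_0))$.

*Step 2: sampling frequencies.* Let $h=1/(4B)$, and let $Q$ be the least power of two above $Cnd^{3/2}B/\eta_*$. Repeat the following procedure $n$ times, independently.

Apply Proposition 3.2 with $w=1+hQ\sqrt d$, tolerance $\sigma/(600\pi n)$, failure probability $1/(300n)$, and $Z\ge300nd^{3/2}\ell$. Draw $t$ uniformly from $[0,1/\sigma]$ and prepare the state

$$Q^{-d/2}\sum_{j\in\{0,\dots,Q-1\}^d}e^{2\pi it\tilde\epsilon_z(hj)}|j\rangle.\tag{4.2}$$

Apply the inverse quantum Fourier transform to each of the $d$ registers, and measure.

To analyze one repetition, fix $U$. Adding to $z$ a uniform point of a fundamental parallelepiped makes it uniform modulo $\Gamma$, and changes its law by at most $d^{3/2}\ell/(2Z)$ in TV. So $z+U$ modulo $\Gamma$ is within $1/(300n)$ of a uniform point $V$.

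When Proposition 3.2 succeeds, the state (4.2) is within $1/(300n)$ of $Q^{-d/2}\sum_j\Psi_t(z+U+hj)|j\rangle$, up to a global phase. Parseval's identity gives

$$\mathbb E_{V,t}\big[\Psi_t(V+hj)\overline{\Psi_t(V+hj')}\big]=\sum_\omega\nu(\omega)e^{2\pi ih\langle\omega,j-j'\rangle}.$$

Hence the averaged state is within trace distance $1/(100n)$ of the mixture of plane waves

$$Q^{-d/2}\sum_je^{2\pi ih\langle\omega,j\rangle}|j\rangle,\qquad\omega\sim\nu.$$

At a cost of $0.01$ in probability, we may therefore assume that we measure $n$ such plane waves. Their frequencies $\omega_1,\dots,\omega_n$ are independent samples from $\nu$, and the whole measurement record is independent of $U$.

By (3.2), all the frequencies have norm at most $B$, except with probability $0.01$. The coordinates of $h\omega_j$ then lie in $[-1/4,1/4]$. Measuring a plane wave is phase estimation, which returns each coordinate modulo one within $k/Q$, except with probability $O(1/k)$ [26]. Taking $k$ to be a large multiple of $nd$, we obtain every $\omega_j$ within $\eta_*$, except with probability $0.01$.

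*Step 3: subtracting the noise.* Apply Proposition 3.4 with $z=z_0$ and $\eta=\sigma/M$ to get $\tilde v$ and its exact counterpart $v$. For the analysis, put $v=0$ if Step 2 failed. The pair formed by $v$ and the samples is independent of $U$. For $\|x\|\le2R$, define

$$\Phi(x)=F(x)-F(0)-\tilde\epsilon_{z_0}(\tilde v-z_0+x)+\tilde\epsilon_{z_0}(\tilde v-z_0).$$

Call $x$ good if $|\epsilon_U(x+v)-\epsilon_U(x)|\le\sigma$. If Steps 1 and 2 succeed and both $0$ and $x$ are good, then

$$|\Phi(x)-\phi(x)+\phi(0)|\le6\sigma.\tag{4.3}$$

Indeed, Proposition 3.2, the replacement of $\tilde v$ by $v$, and goodness each contribute at most $2\sigma$.

*Step 4: minimization.* Run the solver of Proposition 2.3. Answer a request at $x$ by $\delta_0\lfloor\Phi(x)/\delta_0+\vartheta\rfloor$, where $\vartheta$ is a fresh uniform point of $[0,1]$.

Compare this with a reference run that uses the same random choices, but has $\phi(x)-\phi(0)$ in place of $\Phi(x)$. The reference answers have error at most $\delta_0$, so that run succeeds with probability at least $0.99$.

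The reference requests are independent of $U$, the samples and $v$. By Proposition 3.3, they and the point $0$ are all good, except with probability $8\gamma(T+1)=0.01$. The probability that some reference value lies within $6\sigma$ of a jump of its rounding map is at most $12T\sigma/\delta_0=0.01$. Outside the failure events listed so far, (4.3) and induction show that the two runs coincide.

Seven losses of $0.01$ have occurred, which leaves room for the finite precision of the gates and random numbers. Finally, $T$, $n$ and the logarithms of all the other parameters are polynomial in $d$ and $\log(M\ell R/\delta)$. ∎

*Proof of (b).* We construct two objectives whose difference is hidden by a nonperiodic Gaussian field. We then show that a classical algorithm cannot tell this field from a periodic one.

*Step 1: two objectives.* Fix an even, positive definite $k\in C_c^\infty(-1,1)$ with $k(0)=1$. Put $\mathcal K(x)=\prod_ik(\sqrt d\,x_i)$, which is supported in the unit ball. We can write $\mathcal K(x)=\mathbb E\cos(\sqrt d\langle Y,x\rangle)$. The coordinates of $Y$ are independent and symmetric, with a fixed law that has all moments and variance $s^2>0$.

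Let $\psi=c_1d^{-3/2}\partial_1\mathcal K$. For a unit vector $u$,

$$|\partial_u^2\psi|\le c_1\mathbb E\big[|Y_1|\langle Y,u\rangle^2\big]\le Cc_1.$$

Choose $c_1$ small enough that this is at most $1/2$. Note that $\psi(0)=0$ and $|\partial_1\psi(0)|=c_1s^2/\sqrt d$.

Let $\phi_0(x)=\|x\|^2/4$ for $\|x\|\le2$, and $\phi_0(x)=\|x\|-1$ otherwise. The functions $\phi_\pm=\phi_0\pm\psi$ are convex and $1$-Lipschitz, have $1$-Lipschitz gradients, and are minimized in the unit ball. A gradient step from $0$ shows that $\min\phi_\pm\le-2\delta$, where $\delta=c_1^2s^4/(4d)$. Since $\phi_++\phi_-\ge0$, no output succeeds for both.

Let $G$ be the centered Gaussian field with covariance $\mathcal K(x-y)$. We have $\partial_1\mathcal K(x)=-\operatorname{Cov}(G(x),\partial_1G(0))$, so the Cameron–Martin norm of $\psi$ is $c_1s/d$. By Pinsker's inequality, the laws of $\phi_++G$ and $\phi_-+G$ are within $c_1s/d\le0.02$ in TV, for small $c_1$. With a uniform sign and noise $G$, every algorithm thus succeeds with probability at most $0.51$.

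*Step 2: a periodic field.* Let $\Gamma$ be a uniformly random rotation of $\ell\mathbb Z^d$. Let $G_\Gamma$ be the centered Gaussian field with covariance $\sum_{v\in\Gamma}\mathcal K(x-y-v)$. By Poisson summation, it is a smooth $\Gamma$-periodic Gaussian Fourier series. It is stationary, so a random phase does not change its law.

We bound its Lipschitz constant. Let $x$ lie in a period cube and let $y$ be uniform in that cube. Since $\nabla G_\Gamma$ has mean zero over the cube,

$$\|\nabla G_\Gamma(x)\|\le\ell\sqrt d\int_0^1\mathbb E_y\|\nabla^2G_\Gamma(x+t(y-x))\|_F\,dt\le2\ell\sqrt d\,\big(\mathbb E_y\|\nabla^2G_\Gamma(y)\|_F^{2d}\big)^{1/(2d)}.$$

The second inequality holds because $x+t(y-x)$ has density at most $t^{-d}$ relative to $y$.

At each point, $\nabla^2G_\Gamma$ is Gaussian with mean squared Frobenius norm $d^2\mathbb E\|Y\|^4\le Cd^4$. Its $L^{2d}$ norm is therefore at most $Cd^{5/2}$. By Markov's inequality, $G_\Gamma$ is $C\ell d^3$-Lipschitz with probability at least $0.99$. An algorithm as in (b) must succeed against $G_\Gamma$ with probability at least $0.99\cdot\frac23=0.66$.

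*Step 3: collisions are rare.* We claim that for every fixed $u\in\mathbb R^d$,

$$\mathbb P\big(\operatorname{dist}(u,\Gamma\setminus\{0\})\le1\big)\le(16/\ell)^{d-1}.\tag{4.4}$$

We may assume that $\rho=\|u\|\ge\ell-1$. Fix the lattice instead, and let $u$ be uniform on the sphere of radius $\rho$. For each nonzero lattice point within distance $1$ of the sphere, mark the nearest point of the sphere. The event in (4.4) places $u$ within distance $2$ of a marked point.

The caps of Euclidean radius $\ell/4$ around the marked points are disjoint. The distance $a$ from $u$ to a fixed point of the sphere has density proportional to $a^{d-2}(1-a^2/(4\rho^2))^{(d-3)/2}$. The second factor varies by a ratio of at most $2^{d-1}$ on $[0,\ell/4]$. So each cap of radius $2$ has at most $2^{d-1}(8/\ell)^{d-1}$ times the measure of its larger cap. This proves (4.4).

*Step 4: comparison.* Say that two evaluation points collide if their difference is within distance $1$ of $\Gamma\setminus\{0\}$. Until a collision occurs, $G$ and $G_\Gamma$ have the same covariance matrix on the evaluation points. Each answer then has the same conditional law under both fields, so the two runs can be coupled to agree until the first collision.

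In the run with $G$, the evaluation points are independent of $\Gamma$. If there are $T\le\frac13(\ell/16)^{(d-1)/2}$ of them, (4.4) bounds the probability of a collision by $\frac12T^2(16/\ell)^{d-1}\le1/18$. The success probability against $G_\Gamma$ is then at most $0.51+1/18<0.66$, a contradiction. ∎

**Remark 4.5.** The separation also occurs among strongly convex objectives. Suppose that the objective is the known term $\|x\|^2/2$ plus a convex $1$-Lipschitz function. The quantum algorithm subtracts the known term from $F$ and restores it in Step 4, rescaling by the Lipschitz constant on the ball of radius $2R$. The proof of (b) applies to $\phi_\pm+\|x\|^2/2$ with $\delta$ halved. These two objectives satisfy Assumption 2.1 with $\kappa=2$.

## 5. Conclusion

Under exactly periodic noise, the wavelength limit comes from resonance between the objective and the noise. For smooth strongly convex objectives with known axes and wavelength, it affects only a null set of wavelengths. For Lipschitz convex objectives with Lipschitz noise and known axes, it disappears. When the axes are unknown and the phase is random, minimization for the latter class requires exponentially many classical evaluations but only polynomial quantum time.

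These results are theoretical, and we report no numerical experiments. The classical algorithms rely on periodicity over polynomial distances. The quantum algorithm evaluates $F$ at points that have polynomially many digits but can be exponentially far away, and its guarantee does not cover an adversarial phase. It remains open to treat noise whose phase drifts slowly, to close the factor $d$ between Theorem 4.1 and Proposition 4.2, and to extend Theorem 4.4(a) to all smooth strongly convex objectives at a known generic wavelength.
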